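\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sh}{\mathsf{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Approximate Controllability of the Camassa--Holm Equation from Lipschitz Data: Maximal Time and Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the periodic Camassa--Holm equation with Lipschitz initial data and a force in $\operatorname{span}\{1,\sin x,\cos x\}$, and we require the solution to remain Lipschitz. Let $-\ell\le0$ be the mean value of the essential lower envelope of the initial slope. We show that approximate controllability in $H^1$ holds at time $T$ if and only if $T\ell<2$. No integrable force, finite dimensional or not, postpones wave breaking beyond the time $2/\ell$. The solution can be steered arbitrarily near rest in $W^{1,\infty}$ if and only if $\ell=0$. For data whose slope has one-sided limits, such as multipeakons, the $W^{1,\infty}$ closure of the reachable set is determined by the cyclic order of the crests and troughs. These results follow from an explicit description, in Lagrangian variables, of the closure of the reachable set of every Lipschitz datum.
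\end{abstract}

\keywords{Camassa--Holm equation. Approximate controllability. Wave breaking. Peakons}
\subjclass{93B05; 93C20; 35B44; 76B15}
\maketitle

\section{Introduction}

This paper concerns the forced Camassa--Holm equation on $\T=\R/2\pi\mathbb Z$,
\begin{equation}\label{CH}
\begin{cases}
u_t-u_{txx}+2\kappa u_x+3uu_x=2u_xu_{xx}+uu_{xxx}+\eta(t,x),\qquad (t,x)\in(0,T)\times\T,\\
u(0,x)=u_0(x),
\end{cases}
\end{equation}
where $\kappa\in\R$ is fixed. As a shallow water model \cite{CH}, the equation is known for its peaked waves (peakons) and for wave breaking, in which $u$ stays bounded and $u_x$ does not. Chowdhury, Dutta and Mondal \cite{CDM} proved that, for $s>\frac32$, it is approximately controllable in $H^s(\T)$ at every time $T>0$ by forces with values in
\[
\mathcal H=\operatorname{span}\{1,\sin x,\cos x\}.
\]
They point out that the restriction on $s$ serves to bound $u_x$. This restriction excludes the peakons. On the other hand, a bounded slope already suffices for local existence and uniqueness \cite{DKT}. We therefore ask whether it also suffices for controllability. It does not, and we determine the obstruction exactly.

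Write $\av{h}=\frac1{2\pi}\int_\T h\,dx$ and $\Lambda^{-2}=(1-\partial_{xx})^{-1}$. We use \eqref{CH} in the form
\begin{equation}\label{nonlocal}
u_t+uu_x+P_x=f,\qquad P=\Lambda^{-2}\big(u^2+\tfrac12u_x^2+2\kappa u\big),\qquad f=\Lambda^{-2}\eta .
\end{equation}
A force is \emph{admissible} if $f\in L^1(0,T;C^1(\T))$. This covers every $\eta$ in $L^1((0,T)\times\T)$, or in $L^1(0,T;H^{s-2})$ with $s>\frac32$. The word \emph{control} is reserved for piecewise constant functions $\eta:[0,T]\to\mathcal H$. A \emph{Lipschitz solution} on $[0,T]$ is a function $u\in C([0,T]\times\T)$ with $u_x\in L^\infty((0,T)\times\T)$ and $u(0)=u_0$ that satisfies \eqref{nonlocal} in distributions.

\begin{definition}
A function $u_1$ is approximately reachable from $u_0$ at time $T$ in a space $E$ if, for each $\varepsilon>0$, some control produces a Lipschitz solution on $[0,T]$ with $\|u(T)-u_1\|_E<\varepsilon$.
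\end{definition}

For $r\in L^\infty(\T)$ and $v\in W^{1,\infty}(\T)$, set
\[
r_*(x)=\lim_{\nu\to0^+}\ \essinf_{|y-x|<\nu}r(y),\qquad
\ell(v)=-\av{(v')_*}=\av{v'-(v')_*}\ge0 .
\]
Thus $-2\pi\ell(v)$ is the lower Darboux integral of $v'$, computed with essential infima. It vanishes exactly when $v'$ agrees almost everywhere with a lower semicontinuous function, for instance when $v'$ is Riemann integrable. This number decides how long the equation can be controlled.

\begin{theorem}\label{thm:time}
Let $u_0\in W^{1,\infty}(\T)$, $\ell=\ell(u_0)$ and $T>0$.
\begin{enumerate}
\item[(i)] If $T\ell\ge2$, no admissible force produces a Lipschitz solution on $[0,T]$.
\item[(ii)] If $T\ell<2$ and $1\le q<\infty$, every $u_1\in W^{1,q}(\T)$ is approximately reachable at time $T$ in $W^{1,q}$. Moreover,
\begin{equation}\label{bestslope}
\sup\ \essinf_{x\in\T}u_x(T,x)=-\frac{2\ell}{2-T\ell},
\end{equation}
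whether the supremum runs over the Lipschitz solutions produced by controls or over those produced by all admissible forces.
\item[(iii)] A target $u_1\in C^1(\T)$ is approximately reachable at time $T$ in $W^{1,\infty}$ if and only if $\ell=0$.
\item[(iv)] If $\ell=0$, there is a force on $[0,\infty)$ which is a control, and produces a Lipschitz solution, on every bounded interval.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
For $\ell>0$ the system is controllable in short time and not in long time. The data with $\ell>0$ form an open dense subset of $W^{1,\infty}(\T)$. Also, for each $T>0$, case (i) occurs for Lipschitz data of arbitrarily small $H^{3/2}$ norm. So, for Lipschitz solutions, the condition $s>\frac32$ of \cite{CDM} is optimal. Both facts are proved in the Appendix.
\end{remark}

Next we consider peaked waves. Let $\mathcal W$ be the closed subspace of $W^{1,\infty}(\T)$ formed by the functions $v$ whose derivative has a representative with one-sided limits at every point. It contains the multipeakons and, more generally, every $v$ for which $v-v''$ is a finite measure. A \emph{corner} of $v$ is a point where $[v'](x)=v'(x+)-v'(x-)\neq0$. We call it a crest if the jump is negative and a trough otherwise. A \emph{pattern} of $v$ is the sequence of the signs of $[v'](x_1),\dots,[v'](x_n)$, where $x_1<\dots<x_n<x_1+2\pi$ are some of its corners.

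\begin{theorem}\label{thm:corners}
Let $u_0\in\mathcal W$ and $T>0$. A function $u_1\in W^{1,\infty}(\T)$ is approximately reachable from $u_0$ at time $T$ in $W^{1,\infty}$ if and only if $u_1\in\mathcal W$ and every pattern of $u_1$ is a pattern of $u_0$.
\end{theorem}

For example, a superposition of $n$ positive peakons at distinct points can be steered near any superposition of at most $n$ positive peakons, with freely chosen positions and heights. A peakon cannot be steered near an antipeakon in this norm.

Both theorems come from a description of the reachable set in Lagrangian variables. Let
\[
\X=\big\{Z=(\Phi,U):\ \Phi-\mathrm{id}\in W^{1,\infty}(\T),\ U\in W^{1,\infty}(\T),\ \essinf\Phi'>0\big\},
\]
with the distance given by the norm $\|\cdot\|$ of $W^{1,\infty}\times W^{1,\infty}$. For $Z\in\X$, put
\[
u_Z=U\circ\Phi^{-1},\qquad p_Z=U'/\Phi'=u_Z'\circ\Phi .
\]
The \emph{Lagrangian state} of a Lipschitz solution is $Z(t)=(\Phi(t),u(t)\circ\Phi(t))$, where $\Phi_t=u(t,\Phi)$ and $\Phi(0)=\mathrm{id}$. Let $\M_T(u_0)$ be the set of $Z\in\X$ for which there are $g,b,k\in C(\T)$, with $b>0$, such that
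\begin{gather}
\essinf(u_0'-g)>0,\qquad \av g\ge-\frac2T,\label{gcond}\\
\Phi'=b\,(u_0'-g)^2,\qquad p_Z=k-\frac1{b\,(u_0'-g)}\qquad\text{a.e.}\label{mobius}
\end{gather}

\begin{theorem}\label{thm:lag}
Let $u_0\in W^{1,\infty}(\T)$ and $T>0$.
\begin{enumerate}
\item[(a)] Every Lipschitz solution on $[0,T]$ with an admissible force satisfies $Z(T)\in\M_T(u_0)$.
\item[(b)] Let $Z_1=(\Phi_1,U_1)\in\M_T(u_0)$, $\varepsilon>0$ and $x_1,\dots,x_n\in\R$. Then some control produces a Lipschitz solution on $[0,T]$ with $\|Z(T)-Z_1\|<\varepsilon$ and $\Phi(T,x_j)=\Phi_1(x_j)$ for all $j$.
\end{enumerate}
In particular, the closure in $\X$ of the reachable set is $\overline{\M_T(u_0)}$, both for controls and for admissible forces.
\end{theorem}

All these statements concern solutions before breaking. We make no claim about weak continuations past that time.

Control by finitely many Fourier modes began with the work of Agrachev and Sarychev \cite{AS05,AS06}, and was extended to three dimensional fluids by Shirikyan \cite{Sh06,Sh07}. Nersesyan \cite{N15} controlled the velocity together with the particle flow. The version of the method that uses strong short pulses goes back to Jurdjevic and Kupka \cite{JK}; see \cite{GHM,N21} for PDEs and \cite{BP} for the semigroup formalism that we borrow. The method has recently been applied to rough data for the Benjamin--Ono equation \cite{Z} and for Schr\"odinger and Klein--Gordon equations \cite{BDP}, and in those cases controllability persists. For \eqref{CH}, the closest results are \cite{CDM} and the exact controllability theorem of Glass \cite{G}, who uses a localized force. Both concern data with continuous slope.

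On the side of the free equation, the Lagrangian formulation is due to Misio\l ek \cite{Mi} and, for Lipschitz data, to de Lellis, Kappeler and Topalov \cite{DKT}. The Riccati equation for the slope is the classical tool for wave breaking \cite{CE}. The substitution $\psi=\sqrt{\Phi'}$ was used by Lenells \cite{Le} for the Hunter--Saxton equation and by Lee \cite{Lee} for Camassa--Holm. The transport of regularity and of corners along characteristics is studied in \cite{LPS,NP}. To our knowledge, the functional $\ell$, the maximal time and the sets $\M_T$ are new.

Here is the mechanism, stated informally. Along a characteristic, the slope satisfies $\dot p=-\frac12p^2+V$. The term $V$ contains the force and the pressure, and it is continuous in $x$. The lower envelope $p_*$ therefore satisfies the same equation, and $V$ cancels in $p-p_*$. This leads to
\[
\frac{d}{dt}\ell(u)=\frac12\big\langle(u_x-(u_x)_*)^2\big\rangle\ge\frac12\ell(u)^2
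\]
for every force. For the converse we run the Agrachev--Sarychev argument in $\X$, where the equation is an ODE and no derivative is lost. This lets us imitate any continuous $V$. It then remains to construct a path to a given point of $\M_T(u_0)$ that preserves the length of the circle and lasts exactly $T$. The paper is arranged in this way:
\begin{itemize}
\item Section 2 states the propositions we need and shows that controls can add any $C^1$ function to the velocity.
\item Section 3 deduces the three theorems.
\item Section 4 proves the remaining propositions.
\item Section 5, the Appendix, gives examples with $\ell>0$.
\end{itemize}

\section{Existence and properties}

Dots denote time derivatives, and $r=u_0'$ throughout. For $Z\in\X$ let $S(Z)=-P_x\circ\Phi$, where $P$ is the pressure of $u_Z$ defined in \eqref{nonlocal}. Consider the system
\begin{equation}\label{ode}
\dot\Phi=U,\qquad \dot U=S(\Phi,U)+f(t)\circ\Phi .
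\end{equation}

\begin{proposition}[Well-posedness]\label{prop:wp}
The map $S:\X\to W^{1,\infty}(\T)$ is locally Lipschitz. For a given control, the Lipschitz solutions on $[0,T]$ are exactly the functions $u(t)=u_{Z(t)}$, where $Z$ solves \eqref{ode} in $\X$ on $[0,T]$ with $Z(0)=(\mathrm{id},u_0)$.
\end{proposition}

For a control $\eta$, we denote by $\mathcal R_t(Z,\eta)$ the solution of \eqref{ode} starting from $Z$, as long as it exists. The free flow is $\mathcal S_t=\mathcal R_t(\cdot,0)$. For $\varphi\in C^1(\T)$, define
\[
\sh_\varphi Z=(\Phi,U+\varphi\circ\Phi).
\]
This adds $\varphi$ to $u_Z$. Since $\varphi'$ is uniformly continuous, $(\varphi,Z)\mapsto\sh_\varphi Z$ is continuous on $C^1(\T)\times\X$. Two states with the same $\Phi$ are related by some $\sh_\varphi$ exactly when their slopes $p_Z$ differ by a continuous function. Finally, put
\[
Q(\varphi)=-\varphi\varphi'-\partial_x\Lambda^{-2}\big(\varphi^2+\tfrac12\varphi'^2\big).
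\]

\begin{proposition}[Asymptotic property]\label{prop:asym}
Let $K\subset\X$ be compact. As $\delta\to0^+$, uniformly for $a\in[0,1]$ and $Z\in K$,
\begin{align}
\mathcal R_\delta\big(Z,a\delta^{-1}(1-\partial_{xx})\varphi\big)&\longrightarrow\sh_{a\varphi}Z
&&\text{if }\varphi\in\mathcal H,\label{lim1}\\
\sh_{-\sqrt{a/\delta}\,\varphi}\ \mathcal S_\delta\ \sh_{\sqrt{a/\delta}\,\varphi}\,Z&\longrightarrow\sh_{aQ(\varphi)}Z
&&\text{if }\varphi\in C^\infty(\T).\label{lim2}
\end{align}
\end{proposition}

To place particles exactly, we shall need controls that depend on a parameter $a$ in a compact metric space $A$. By a \emph{family of controls} we mean controls $\eta_a$ with a common duration $\tau$, common switching times, and values continuous in $a$. For such a family, $(a,Z)\mapsto\mathcal R_\tau(Z,\eta_a)$ is continuous on its domain, which is open in $A\times\X$.

\begin{definition}
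A continuous family $(\varphi_a)_{a\in A}$ in $C^1(\T)$ is attainable if, for every compact $K\subset\X$ and $\varepsilon>0$, there is a family of controls of duration $\tau<\varepsilon$ such that $\|\mathcal R_\tau(Z,\eta_a)-\sh_{\varphi_a}Z\|<\varepsilon$ on $A\times K$.
\end{definition}

\begin{lemma}\label{lem:concat}
Let $F_a$ be a finite composition in which each factor is either $\sh_{\varphi_a}$, for an attainable family, or a free flow $\mathcal S_t$ with $t\ge0$. Let $t_0$ be the total time of the free flows. Suppose that $F_a(Z)$ is defined on $A\times K$, with $K$ compact. Then, for every $\varepsilon>0$, there is a family of controls of duration $\tau\in[t_0,t_0+\varepsilon)$ with $\|\mathcal R_\tau(Z,\eta_a)-F_a(Z)\|<\varepsilon$ on $A\times K$.
\end{lemma}

\begin{proof}
We use induction on the number of factors, the case of one factor being clear. Write $F_a=F_a^2\circ F_a^1$, where $F^2_a$ is a single factor. The set $K'=\{F^1_a(Z):a\in A,\ Z\in K\}$ is compact. Choose controls for $F_a^2$ on $A\times K'$ with tolerance $\varepsilon/2$. By continuity and compactness, there is $\varepsilon'>0$ such that moving a starting point in $K'$ by less than $\varepsilon'$ keeps the endpoint defined and moves it by less than $\varepsilon/2$, for all $a$. Choose controls for $F_a^1$ with tolerance $\min(\varepsilon',\varepsilon/2)$, and concatenate.
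\end{proof}

\begin{proposition}[Density]\label{prop:dens}
Every continuous family contained in a finite dimensional subspace of $C^1(\T)$ is attainable.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of $\varphi\in C^1(\T)$ for which $(a\varphi)_{a\in[0,1]}$ is attainable. Attainability is preserved by continuous changes of parameter and, by Lemma \ref{lem:concat}, by sums. Hence $\mathcal C$ is a convex cone. It is closed in $C^1$, because
\[
\|\sh_\varphi Z-\sh_{\tilde\varphi}Z\|\le(1+\|\Phi'\|_\infty)\|\varphi-\tilde\varphi\|_{C^1}.
\]
It contains $\mathcal H$ by \eqref{lim1}. If $\varphi$ is smooth and $\pm\varphi\in\mathcal C$, then $Q(\varphi)\in\mathcal C$ by \eqref{lim2} and Lemma \ref{lem:concat}.

The next computation is essentially that of \cite{CDM}. Suppose that $\mathcal C$ contains the trigonometric polynomials of degree at most $n$, where $n\ge1$. Take
\[
\varphi_1=\cos(nx+\vartheta)+\cos x,\qquad \varphi_2=\sin(nx+\vartheta)-\sin x,
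\]
and let $\xi=(n+1)x+\vartheta$. Then $\varphi_1^2+\varphi_2^2=2+2\cos\xi$ and $\varphi_1'^2+\varphi_2'^2=n^2+1-2n\cos\xi$, so that
\[
Q(\varphi_1)+Q(\varphi_2)=(n+1)\,\frac{n^2+n+4}{n^2+2n+2}\,\sin\xi .
\]
Since $\vartheta$ is arbitrary, $\mathcal C$ contains the polynomials of degree $n+1$. By induction and closedness, $\mathcal C=C^1(\T)$.

A family as in the statement has the form $\sum_jc_j(a)\chi_j$ with continuous $c_j$. It is the sum of the attainable families $c_j^+(a)\chi_j$ and $c_j^-(a)(-\chi_j)$, where $c_j^\pm$ are the positive and negative parts.
\end{proof}

The last proposition says that controls can imitate any continuous potential in the equation for $\sqrt{\Phi'}$.

\begin{proposition}[Tracking]\label{prop:track}
Let $\psi\in C^2([0,T];L^\infty(\T))$ be bounded below by a positive constant. Assume that
\[
\av{\psi(t)^2}=1,\qquad \ddot\psi=\tfrac12W\psi\quad\text{with }W\in C([0,T]\times\T).
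\]
Fix $c\in\R$, and put $\Phi(t,x)=ct+\int_0^x\psi(t,y)^2dy$ and $Z(t)=(\Phi(t),\dot\Phi(t))$. Then, for all $\varphi_0,\varphi_1\in C^1(\T)$ and $\varepsilon>0$, there is a control $\eta$ such that
\[
\big\|\mathcal R_T\big(\sh_{\varphi_0}Z(0),\eta\big)-\sh_{\varphi_1}Z(T)\big\|<\varepsilon .
\]
\end{proposition}

We close the section with some elementary properties of $\ell$. The envelope $r_*$ is lower semicontinuous, and $r_*\le r$ at Lebesgue points. It dominates every lower semicontinuous function that is at most $r$ almost everywhere. It is also the increasing limit of a sequence of continuous functions. Since every $g\in C(\T)$ can be written as $\av g-\varphi'$ with $\varphi\in C^1(\T)$, we obtain
\begin{equation}\label{ell}
-\ell(v)=\sup\{\av g:\ g\in C(\T),\ g\le v'\text{ a.e.}\}=\sup_{\varphi\in C^1(\T)}\essinf(v'+\varphi').
\end{equation}

\section{Proof of the Theorems}

In this section we take Propositions \ref{prop:wp}, \ref{prop:asym} and \ref{prop:track} for granted, and write $\M_T=\M_T(u_0)$.

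\subsection{Proof of Theorem \ref{thm:lag}} Step 1 proves (a), and Steps 2--4 prove (b).

\medskip
\textbf{Step 1. Every trajectory ends in $\M_T$.}
Let $u$ be a Lipschitz solution with an admissible force. Its flow satisfies $C^{-1}\le\Phi_x\le C$. The function $h=f-P_x$ is Lipschitz in $x$, with a norm that is integrable in $t$. If the superscript $\nu$ denotes mollification in $x$ at scale $\nu$, then
\[
u^\nu_t+uu^\nu_x=h^\nu+\big(uu_x^\nu-(uu_x)^\nu\big),
\]
and the last bracket is $O(\nu)$ uniformly. Integrate along the flow and let $\nu\to0$. With $U=u\circ\Phi$, we get for all $(t,x)$
\begin{equation}\label{integral}
\Phi(t,x)=x+\int_0^tU(t',x)\,dt',\qquad U(t,x)=u_0(x)+\int_0^th(t',\Phi(t',x))\,dt' .
\end{equation}

We differentiate in $x$; the chain rule applies because $\Phi(t)$ is bi-Lipschitz. For almost every $x$, the function $J=\Phi_x(\cdot,x)$ belongs to $W^{2,1}(0,T)$ and satisfies
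\[
J(0)=1,\qquad \dot J(0)=r(x),\qquad \dot J=U_x=(u_x\circ\Phi)J,\qquad \ddot J=(h_x\circ\Phi)J.
\]
From the equation for $P$,
\[
h_x\circ\Phi=V+\tfrac12(u_x\circ\Phi)^2,\qquad V=(f_x-P+u^2+2\kappa u)\circ\Phi\in L^1(0,T;C(\T)).
\]
Hence $\ddot J=VJ+\dot J^2/(2J)$. For $\psi=\sqrt J$ this reads
\[
\ddot\psi=\tfrac12V\psi,\qquad \psi(0)=1,\qquad \dot\psi(0)=\tfrac12r .
\]

For \emph{every} $x$, let $\alpha$ and $\beta$ solve this linear equation with data $(\alpha,\dot\alpha)=(1,0)$ and $(\beta,\dot\beta)=(0,\frac12)$ at $t=0$. The map $x\mapsto V(\cdot,x)\in L^1(0,T)$ is continuous, so $\alpha,\beta,\dot\alpha,\dot\beta$ are continuous in $x$. For almost every $x$ we have $\psi=\alpha+\beta r$ and $\psi\dot\beta-\dot\psi\beta=\frac12$. Therefore
\begin{equation}\label{clock}
\frac{\beta(T)}{\psi(T)}=\frac12\int_0^T\psi^{-2}\,dt .
\end{equation}
It follows that $\beta(T)$ is bounded below by a positive constant almost everywhere, and hence everywhere. At $t=T$, define the continuous functions
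\[
g=-\alpha/\beta,\qquad b=\beta^2,\qquad k=2\dot\beta/\beta .
\]
Then $\psi(T)=\beta(r-g)$ and $p_{Z(T)}=2\dot\psi/\psi=k-1/(\beta\psi)$. This gives \eqref{mobius} and $\essinf(r-g)>0$. By \eqref{clock} and the Cauchy--Schwarz inequality,
\[
r-g=\frac{2}{\int_0^T\psi^{-2}\,dt}\le\frac2{T^2}\int_0^T\psi^2\,dt .
\]
Take mean values. Since $\av r=0$ and $\av{\psi^2}=\av{\Phi_x}=1$, we obtain $-\av g\le2/T$.

\medskip
\textbf{Step 2. A class of paths leading to $Z_1$.}
Let $Z_1\in\M_T$, with associated functions $g,b,k$. In Steps 2 and 3 we show that controls of duration $T$ bring the state arbitrarily near $Z_1$.

For this purpose we may assume $\av g>-2/T$. Indeed, add a small positive constant to $g$, multiply $b$ by a constant to restore $\av{\Phi'}=1$, and add a constant to $k$ to restore $\av{U'}=0$. Keeping $\Phi_1(0)$ and $U_1(0)$, we get a point of $\M_T$ as near $Z_1$ as we wish.

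Since $\av r=0$, we have $\av g<0$. Put
\[
\sigma=-1/\av g>T/2,\qquad w=\sigma(r-g).
\]
Then $w$ is bounded, $\essinf w>0$ and $\av w=1$. Let $\Gamma$ be the convex set of $\gamma\in C^\infty([0,1];C(\T))$ with $\gamma_\theta>0$, $\gamma(0)=0$ and $\gamma(1)=1$. For $\gamma\in\Gamma$ define
\[
N(\theta)=\Big\langle\frac{(1-\gamma+\gamma w)^2}{\gamma_\theta}\Big\rangle,\qquad
t(\theta)=2\sigma\int_0^\theta\frac{d\theta'}{N(\theta')},\qquad \mathcal T[\gamma]=t(1).
\]
Suppose for the moment that $\gamma\in\Gamma$ satisfies
\begin{equation}\label{gamma}
\gamma_\theta(0)=1,\qquad \gamma_\theta(1)=\sigma^2/b,\qquad \mathcal T[\gamma]=T .
\end{equation}
Use $t\in[0,T]$ as the variable in place of $\theta$, and set
\[
\lambda=(N\gamma_\theta)^{-1/2},\qquad \psi=\lambda\,(1-\gamma+\gamma w)=\lambda+\lambda\gamma\,(w-1).
\]
The function $\psi$ is bounded below by a positive constant, and $\av{\psi^2}=1$. Since $\dot\gamma=N\gamma_\theta/(2\sigma)$, the product $\lambda^2\dot\gamma$ is the constant $1/(2\sigma)$. Hence $\partial_t^2(\lambda\gamma)=\gamma\ddot\lambda$, and so $\ddot\psi=(\ddot\lambda/\lambda)\psi$. The coefficient $\ddot\lambda/\lambda$ is continuous in $(t,x)$. Thus Proposition \ref{prop:track} applies. Let $Z(t)$ be its path, with $c=\Phi_1(0)/T$.

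By \eqref{gamma}, we have $N(0)=1$ and $N(1)=\av{b(r-g)^2}=1$. So $\psi(0)=1$ and $\psi(T)^2=\Phi_1'$, which gives $\Phi(0)=\mathrm{id}$ and $\Phi(T)=\Phi_1$. The slope along the path is
\[
p_{Z(t)}=\frac{2\dot\psi}{\psi}=\frac{2\dot\lambda}{\lambda}+\frac{N\gamma_\theta}{\sigma}\,\frac{w-1}{1-\gamma+\gamma w}.
\]
Up to continuous functions, this equals $r$ at $t=0$ and $-1/(b(r-g))$ at $t=T$. Therefore $(\mathrm{id},u_0)=\sh_{\varphi_0}Z(0)$ and $Z_1=\sh_{\varphi_1}Z(T)$ for some $\varphi_0,\varphi_1\in C^1(\T)$. Proposition \ref{prop:track} supplies the required controls.

\medskip
\textbf{Step 3. Adjusting the duration.}
We now find $\gamma$ satisfying \eqref{gamma}. For a continuous $\rho>0$ with $\av\rho=1$, take
\[
\gamma=\frac{\theta}{\theta+(1-\theta)\rho}\in\Gamma .
\]
For this choice,
\[
N(\theta)=\Big\langle\frac{((1-\theta)\rho+\theta w)^2}{\rho}\Big\rangle=1+\theta^2(E-1),\qquad E=\av{w^2/\rho}\ge1 .
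\]
If $\rho$ is a fine mollification of $w$, then $E$ is near $1$ and $\mathcal T[\gamma]$ is near $2\sigma>T$. If $\rho$ is very small on half of the circle, then $E$ is large and $\mathcal T[\gamma]$ is near $0$. So there are $\gamma^\pm\in\Gamma$ with $\mathcal T[\gamma^-]<T<\mathcal T[\gamma^+]$.

To correct the end conditions, take smooth functions $\chi_0,\chi_1:[0,1]\to[0,1]$, supported in $[0,\nu]$ and $[1-\nu,1]$ respectively, with $\chi_0(0)=\chi_1(1)=1$. Replace $\gamma^\pm_\theta$ by
\[
\chi_0+\chi_1\,\sigma^2/b+c^\pm_\nu(x)\,(1-\chi_0-\chi_1)\,\gamma^\pm_\theta ,
\]
where $c^\pm_\nu\in C(\T)$ makes the integral over $[0,1]$ equal to $1$. As $\nu\to0$, we have $c_\nu^\pm\to1$ uniformly, and the new derivatives stay between two positive constants. By dominated convergence, the inequalities $\mathcal T[\gamma^-]<T<\mathcal T[\gamma^+]$ persist for small $\nu$. The first two conditions in \eqref{gamma} then hold on the whole segment joining the modified functions. Since $\mathcal T$ is continuous on this segment, the third holds at some point of it.

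\medskip
\textbf{Step 4. Exact positions of finitely many particles.}
We use a fixed point argument of the kind familiar from controllability in projections \cite{AS06,Sh07}. Let $Z_1\in\M_T$ be arbitrary. We may assume that the $x_j$ are distinct modulo $2\pi$. Put $y_j=\Phi_1(x_j)$, choose $e_j\in C^1(\T)$ with $e_j(y_i)=\delta_{ij}$, and set
\[
\varphi_a=\sum_{j=1}^n\big(a_j-U_1(x_j)\big)e_j,\qquad
Z^\tau(a)=\sh_{-\varphi_a}\mathcal S_\tau\sh_{\varphi_a}Z_1,\qquad a\in[-1,1]^n .
\]
As $\tau\to0$, uniformly in $a$, the state $Z^\tau(a)$ tends to $Z_1$, and its first component at $x_j$ is $y_j+\tau a_j+O(\tau^2)$. Fix $\tau<T/2$ so that $\|Z^\tau(a)-Z_1\|<\varepsilon/2$ and the $O(\tau^2)$ terms are smaller than $\tau/2$.

By Proposition \ref{prop:dens} and Lemma \ref{lem:concat}, there is a family of controls $\eta_a$ of duration $\tau'<T$ such that
\[
\|\mathcal R_{\tau'}(Z,\eta_a)-Z^\tau(a)\|<\tfrac12\min(\varepsilon,\tau)\qquad\text{for all }a
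\]
when $Z=Z_1$. By compactness of the cube, this remains true for $Z$ in a neighbourhood of $Z_1$. Since $\M_T\subset\M_{T-\tau'}$, Steps 2 and 3 give a control that reaches this neighbourhood at time $T-\tau'$. Follow it by $\eta_a$, and call the final state $(\Phi^a,U^a)$. This state is within $\varepsilon$ of $Z_1$. Moreover, the continuous map
\[
a\longmapsto\Big(a_j-\frac{\Phi^a(x_j)-y_j}{\tau}\Big)_{j=1}^n
\]
sends $[-1,1]^n$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi^a(x_j)=y_j$ for all $j$. \qed

\subsection{Proof of Theorem \ref{thm:time}}
We use two observations. First, $\M_T$ is invariant under every $\sh_\varphi$. Second, suppose that $g$ satisfies \eqref{gcond} and that $b>0$ is continuous with $\av{b(r-g)^2}=1$. With the constant $k=\av{r-g}$, formula \eqref{mobius} gives $\av{\Phi'}=1$ and $\av{U'}=0$. It therefore defines a point of $\M_T$, in which $\Phi(0)$ and $U(0)$ can be chosen freely.

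\medskip
\textbf{Step 1. The maximal time.}
By the second observation, $\M_T$ is nonempty exactly when some continuous $g$ satisfies \eqref{gcond}. By \eqref{ell}, this happens exactly when $-\ell>-2/T$. Theorem \ref{thm:lag}(a) now gives (i).

Let $T\ell<2$. The set $\{u_Z:Z\in\M_T\}$ is nonempty and invariant under addition of $C^1$ functions, so it is dense in $W^{1,q}$. The map $Z\mapsto u_Z$ is continuous from $\X$ to $W^{1,q}$. To see this, write $u_Z'=p_Z\circ\Phi^{-1}$, approximate $p_Z$ in $L^q$ by a continuous function, and use the local bound on $\Phi'$. The controllability statement in (ii) follows from Theorem \ref{thm:lag}(b).

\medskip
\textbf{Step 2. The best slope.}
Let $Z\in\M_T$, and put $d=r-r_*$, so that $\av d=\ell$. The function $r_*-g$ is bounded below by a positive constant. In \eqref{mobius}, $p_Z$ is a continuous function of $(x,r(x))$ that increases in the second variable. Hence
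\[
(p_Z)_*=k-\frac1{b\,(r_*-g)} .
\]
Lower envelopes commute with bi-Lipschitz changes of variable, and so
\begin{equation}\label{ellT}
\ell(u_Z)=\big\langle(p_Z-(p_Z)_*)\Phi'\big\rangle=\Big\langle\frac{(r-g)\,d}{r_*-g}\Big\rangle=\ell+\Big\langle\frac{d^2}{r_*-g}\Big\rangle .
\end{equation}
Since $\av{r_*-g}\le2/T-\ell$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{lower}
\ell(u_Z)\ge\ell+\frac{\ell^2}{2/T-\ell}=\frac{2\ell}{2-T\ell}.
\end{equation}
By \eqref{ell}, $\essinf u_Z'\le-\ell(u_Z)$. This proves the inequality $\le$ in \eqref{bestslope} for all admissible forces.

Conversely, fix $0<\mu<2/T-\ell$, and a continuous $g_0\le r$ with $\av{g_0}-\mu\ge-2/T$. For $\delta>0$ and a mollification $d^\nu\ge0$ of $d$, set
\[
\rho=\mu\,\frac{d^\nu+\delta}{\ell+\delta},\qquad g=g_0-\rho .
\]
Then $g$ satisfies \eqref{gcond}, $r_*-g\ge\rho$, and $\lim_{\nu\to0}\av{d^2/\rho}\le\ell(\ell+\delta)/\mu$. Letting $\delta\to0$ and $\mu\to2/T-\ell$ in \eqref{ellT}, we see that the right side of \eqref{lower} is the infimum of $\ell(u_Z)$ over $\M_T$. By \eqref{ell} and the invariance under $\sh_\varphi$, the supremum of $\essinf p_Z$ over $\M_T$ is $-2\ell/(2-T\ell)$. Since $Z\mapsto\essinf p_Z$ is continuous on $\X$, Theorem \ref{thm:lag}(b) completes the proof of (ii).

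If $\ell=0$, then \eqref{ellT} shows that $\ell(u(T))=0$. We can thus apply (ii) on consecutive intervals of length one, and this proves (iv).

\medskip
\textbf{Step 3. Targets of class $C^1$.}
Let $u_1\in C^1(\T)$. By \eqref{ell} and \eqref{lower}, every Lipschitz solution on $[0,T]$ satisfies
\[
\|u_x(T)-u_1'\|_\infty\ge\ell(u(T))\ge\ell .
\]
So the condition $\ell=0$ is necessary.

Assume $\ell=0$. Then some continuous functions $g_n$ increase to $r$ almost everywhere, and hence in $L^2$. For $0<\delta\le1/T$ and large $n$, the function $g=g_n-\delta$ satisfies
\begin{equation}\label{gdelta}
r-g\ge\delta\ \text{ a.e.},\qquad \av{(r-g)^2}\le4\delta^2 .
\end{equation}
In particular $-\av g\le2\delta$, and \eqref{gcond} holds. Take the constants $b=1/\av{(r-g)^2}$ and $k=\av{r-g}$, and let $U(0)=0$. Both $k$ and $1/(b(r-g))$ lie in $(0,4\delta]$, so $|p_Z|\le4\delta$. Hence the velocity of $\sh_{u_1}Z\in\M_T$ is within $C\delta$ of $u_1$ in $W^{1,\infty}$. Finally, the function
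\begin{equation}\label{dist}
Z\longmapsto\|u_Z-u_1\|_{W^{1,\infty}}=\|U-u_1\circ\Phi\|_\infty+\|p_Z-u_1'\circ\Phi\|_\infty
\end{equation}
is continuous on $\X$, because $u_1'$ is uniformly continuous. Theorem \ref{thm:lag}(b) gives (iii). \qed

\subsection{Proof of Theorem \ref{thm:corners}}
We use right-continuous representatives for derivatives of elements of $\mathcal W$. Such a derivative has only finitely many jumps larger than a given positive number. It is therefore continuous outside a countable set, and $\ell$ vanishes on $\mathcal W$.

\medskip
\textbf{Step 1. Necessity.}
By Theorem \ref{thm:lag}(a) and \eqref{mobius}, we have $u(T)\in\mathcal W$, and $\Phi(T)$ maps the corners of $u_0$ onto those of $u(T)$, preserving order and signs. So $u(T)$ and $u_0$ have the same patterns. If $u_1$ is approximately reachable, then $u_1\in\mathcal W$, since $\mathcal W$ is closed. As $|[v'](y)|\le2\|v'\|_\infty$ for $v\in\mathcal W$, a given pattern of $u_1$ is shared by every element of $\mathcal W$ close enough to $u_1$. It is therefore a pattern of $u_0$.

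\medskip
\textbf{Step 2. Reduction to finitely many corners.}
We need the following fact:
\begin{equation}\label{smalljumps}
v\in\mathcal W,\quad \sup_x|[v'](x)|\le\varepsilon\quad\Longrightarrow\quad
\|v-\varphi\|_{W^{1,\infty}}\le3\varepsilon\ \text{ for some }\varphi\in C^1(\T).
\end{equation}
Indeed, each point has a neighbourhood on which $v'$ oscillates by less than $2\varepsilon$. By compactness, a fine mollification of $v$ serves as $\varphi$.

Let $u_1$ satisfy the condition of the theorem. Subtract from $u_1$ a multipeakon that has exactly the jumps of $u_1'$ of size greater than $\varepsilon$, and apply \eqref{smalljumps} to the difference. This shows that we may assume $u_1$ to be piecewise $C^1$, with corners $y_1<\dots<y_n<y_{n+1}=y_1+2\pi$ and jumps $J_j=[u_1'](y_j)$. The case $n=0$ is covered by Theorem \ref{thm:time}(iii). For $n\ge1$, choose corners $x_1<\dots<x_n<x_{n+1}=x_1+2\pi$ of $u_0$ with the same signs. Put $D=\min_j(y_{j+1}-y_j)$.

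\medskip
\textbf{Step 3. Prescribing the corners.}
Fix $\varepsilon>0$. Take $g$ as in \eqref{gdelta}, with $\delta$ so small that $8\pi\delta/\varepsilon<D/2$, and write $\omega=r-g$. Set
\[
b_0=\frac1{\varepsilon\delta},\qquad b_j=\frac{[-1/\omega](x_j)}{J_j}\quad(1\le j\le n).
\]
The numbers $b_j$ are positive because the signs match, and $\int_\T b_0\omega^2<D/2$. Let $b_-$ and $b_+$ be the least and the greatest of $b_0,\dots,b_n$. Choose disjoint open arcs $I_j\ni x_j$ so short that $b_+\sum_j\int_{I_j}\omega^2<D/2$ and that the jumps of $1/\omega$ in $I_j\setminus\{x_j\}$ have size at most $\varepsilon b_-$.

Take a continuous $b$ with values in $[b_-,b_+]$, equal to $b_0$ outside these arcs and to $b_j$ at $x_j$. Then $\int_\T b\omega^2<D$. By adding to $b$ nonnegative continuous functions supported inside the intervals $(x_j,x_{j+1})$, we arrange that
\[
\int_{x_j}^{x_{j+1}}b\,\omega^2\,dx=y_{j+1}-y_j\qquad(1\le j\le n).
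\]
In particular $\av{b\omega^2}=1$, and $g,b$ define a point $Z\in\M_T$ with $\Phi(x_j)=y_j$.

The jumps of $p_Z$ are $[-1/\omega]/b$. At $x_j$ the jump equals $J_j$. Every other jump has size at most $\varepsilon$: in $I_j$ by the choice of the arcs, and elsewhere because $0<1/\omega\le1/\delta$ and $b\ge b_0$. Apply \eqref{smalljumps} to $u_Z-u_1$. After replacing $Z$ by $\sh_{-\varphi}Z$, we have $\|u_Z-u_1\|_{W^{1,\infty}}\le3\varepsilon$.

The function \eqref{dist} is continuous on the set of states satisfying $\Phi(x_j)=y_j$ for all $j$, because $u_1'$ is uniformly continuous on each $(y_j,y_{j+1})$. By Theorem \ref{thm:lag}(b), controls reach states of this set arbitrarily near $Z$. One of them gives $\|u(T)-u_1\|_{W^{1,\infty}}<4\varepsilon$. \qed

\section{Proof of the Propositions}

\subsection{Proof of Proposition \ref{prop:wp}}
The kernel of $\Lambda^{-2}$ is $\cosh(x-\pi)/(2\sinh\pi)$ for $0\le x\le2\pi$. A change of variables gives
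\begin{equation}\label{S}
S(Z)(x)=-\frac1{2\sinh\pi}\int_{x-2\pi}^x\sinh\big(\Phi(x)-\Phi(y)-\pi\big)
\Big((U^2+2\kappa U)\Phi'+\frac{U'^2}{2\Phi'}\Big)(y)\,dy .
\end{equation}
Write $\sinh$ in terms of exponentials. Each of the two resulting terms is $e^{\pm\Phi(x)}$ times the integral over $(x-2\pi,x)$ of a function that depends on $Z$ in a locally Lipschitz way in $L^\infty(-2\pi,2\pi)$. Since $W^{1,\infty}(0,2\pi)$ is an algebra, $S$ is locally Lipschitz. So is $\Phi\mapsto\varphi\circ\Phi$ for smooth $\varphi$. Thus, for a control, \eqref{ode} is an ODE with a locally Lipschitz right side on an open subset of an affine Banach space.

If $Z$ solves \eqref{ode}, then $(t,x)\mapsto(t,\Phi(t,x))$ is bi-Lipschitz. Hence $u=U\circ\Phi^{-1}$ is Lipschitz in $(t,x)$, and the chain rule gives \eqref{nonlocal} almost everywhere.

Conversely, a Lipschitz solution satisfies \eqref{integral}, whose derivation used only \eqref{nonlocal}. For a control, the integrands there are bounded in $W^{1,\infty}$, so $t\mapsto Z(t)$ is Lipschitz with values in $\X$. The integrands are then piecewise continuous with values in $W^{1,\infty}$, and $Z$ solves \eqref{ode}. \qed

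\subsection{Proof of Proposition \ref{prop:asym}}
Use the time $\theta=t/\delta\in[0,1]$. For \eqref{lim1}, the system becomes
\[
\Phi_\theta=\delta U,\qquad U_\theta=\delta S(\Phi,U)+a\,\varphi\circ\Phi .
\]
At $\delta=0$, its time-one map is $\sh_{a\varphi}$.

For \eqref{lim2}, split $S=S_2+S_1$ into the parts of \eqref{S} that are quadratic and linear in $U$. In the free equation, substitute
\[
U=\tilde U+\sqrt{a/\delta}\,\varphi\circ\Phi,\qquad \Xi=\sqrt\delta\,U=\sqrt\delta\,\tilde U+\sqrt a\,\varphi\circ\Phi .
\]
The left side of \eqref{lim2} is then the value at $\theta=1$ of the solution of
\[
\Phi_\theta=\sqrt\delta\,\Xi,\qquad
\tilde U_\theta=S_2(\Phi,\Xi)+\sqrt\delta\,S_1(\Phi,\Xi)-\sqrt a\,(\varphi'\circ\Phi)\,\Xi
\]
with initial value $Z$. At $\delta=0$, this system reduces to $\Phi_\theta=0$, $\tilde U_\theta=aQ(\varphi)\circ\Phi$, whose time-one map is $\sh_{aQ(\varphi)}$.

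In both cases, the vector field is locally Lipschitz in the state and in the parameters $(\sqrt a,\sqrt\delta)$. Hence the time-one map is jointly continuous on an open set of initial values and parameters. This set contains the compact set $\{Z\in K,\ a\in[0,1],\ \delta=0\}$, and both limits follow. \qed

\subsection{Proof of Proposition \ref{prop:track}}
The path $Z=(\Phi,U)$ is of class $C^1$ in $\X$. Put $F=\dot U-S(Z)$. From $\Phi'=\psi^2$ and the equation for $P$,
\[
\dot U'=W\Phi'+\frac{U'^2}{2\Phi'},\qquad
S(Z)'=(U^2+2\kappa U-P\circ\Phi)\Phi'+\frac{U'^2}{2\Phi'} .
\]
Therefore $F'=\zeta\,\Phi'$, where $\zeta=W+P\circ\Phi-U^2-2\kappa U$ is bounded and continuous in $x$.

The corresponding Eulerian force is only $C^1$ in $x$, so composition with it need not be a Lipschitz map on $\X$. We attach it to the particles instead. For $\tilde Z=(\tilde\Phi,\tilde U)\in\X$, define the periodic function
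\[
Y_t(\tilde Z)(x)=F(t,0)+\int_0^x\big(\zeta(t,y)-\av{\zeta(t)\tilde\Phi'}\big)\tilde\Phi'(y)\,dy .
\]
It has three properties.
\begin{itemize}
\item The map $Y_t:\X\to W^{1,\infty}$ is bounded and Lipschitz on bounded sets, uniformly in $t$.
\item $Y_t(Z(t))=F(t)$, because $\av{\zeta\Phi'}=\av{F'}=0$.
\item $Y_t(\tilde Z)=\varphi\circ\tilde\Phi$ with $\varphi\in C^1(\T)$, because $\varphi'=\zeta(t)\circ\tilde\Phi^{-1}-\av{\zeta(t)\tilde\Phi'}$ is continuous.
\end{itemize}

Let $\tau=T/n$ and $t_i=i\tau$, and consider the splitting scheme
\[
Z^0=Z(0),\qquad Z^{i+1}=G_i(Z^i),\qquad G_i(\tilde Z)=\mathcal S_\tau\big(\tilde Z+\tau\,(0,Y_{t_i}(\tilde Z))\big).
\]
The path is compact, so there is $\rho>0$ such that the field $(U,S)$ is uniformly bounded and uniformly Lipschitz on the balls of radius $2\rho$ centred on it. For large $n$, the map $G_i$ is then defined and $(1+C\tau)$-Lipschitz on the ball of radius $\rho$ about $Z(t_i)$. By the second property,
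\[
G_i(Z(t_i))=Z(t_i)+\tau\dot Z(t_i)+O(\tau^2)=Z(t_{i+1})+o(\tau),
\]
uniformly in $i$. The discrete Gronwall inequality shows that the scheme is well defined for large $n$, and that $\max_i\|Z^i-Z(t_i)\|\to0$. In particular, $\sh_{\varphi_1}Z^{n-1}\to\sh_{\varphi_1}Z(T)$.

By the third property, $\sh_{\varphi_1}Z^{n-1}$ is obtained from $\sh_{\varphi_0}Z(0)$ by finitely many maps $\sh_\varphi$ with $\varphi\in C^1(\T)$ and by free flows of total time $T-\tau$. Apply Proposition \ref{prop:dens} and Lemma \ref{lem:concat}, with $A$ and $K$ reduced to points. We get a control of duration in $[T-\tau,T)$ that ends within $\tau$ of $\sh_{\varphi_1}Z^{n-1}$. Extending it by zero up to time $T$ moves the endpoint by $O(\tau)$. It remains to take $n$ large. \qed

\section{Appendix}

We give three constructions of data with $\ell>0$. The last two justify Remark \ref{rem:sharp}.

\medskip
\textbf{A Cantor wave.} Let $E\subset\T$ be closed and nowhere dense, with $\av{\mathbf 1_E}=\mu>0$, and let $u_0'=\mathbf 1_E-\mu$. Then $(u_0')_*=-\mu$, so $\ell(u_0)=\mu$. Controls can keep this wave Lipschitz up to any time less than $2/\mu$, and no admissible force keeps it Lipschitz on $[0,2/\mu]$. In contrast, the slope of $-u_0$ is lower semicontinuous. Hence $-u_0$ can be steered arbitrarily near rest in $W^{1,\infty}$ at any time.

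\medskip
\textbf{Generic data.} Since $|\ell(u)-\ell(v)|\le\|u'-v'\|_\infty$, the set $\{\ell>0\}$ is open. To prove that it is dense, fix $u\in W^{1,\infty}(\T)$. For each arc $I$ with rational endpoints and each $n\ge1$, choose a subset of positive measure of
\[
\Big\{x\in I:\ u'(x)<\essinf_Iu'+\tfrac1n\Big\}.
\]
Take these subsets so small that their union $E$ has measure at most $\pi$. Define $v$ by $v(0)=u(0)$ and $v'=u'-\varepsilon(\mathbf 1_E-\av{\mathbf 1_E})$. On each such arc, the essential infimum of the slope drops by exactly $\varepsilon(1-\av{\mathbf 1_E})$. Hence $\ell(v)\ge\ell(u)+\varepsilon/2$, while $\|v'-u'\|_\infty\le\varepsilon$.

\medskip
\textbf{The endpoint $s=\frac32$.} The trigonometric polynomials
\[
e_N(x)=\Big(\sum_{k=1}^N\frac1k\Big)^{-1}\sum_{k=1}^N\frac{\cos kx}{k}
\]
satisfy $e_N(0)=1$ and $\|e_N\|_{H^{1/2}}^2\le C/\log N$. Let $(x_j)$ be dense in $\T$, and put
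\[
h=\min\Big(1,\ 2\sum_j|e_{N_j}(\cdot-x_j)|\Big).
\]
Absolute values and truncation do not increase the Gagliardo norm of $H^{1/2}$. So $\|h\|_{H^{1/2}}$ is as small as we wish if the $N_j$ are large enough, and in particular we may assume $\av h\le\frac12$. Also $0\le h\le1$, and $h=1$ near each $x_j$.

Given $T>0$, let $u_0$ have mean zero and derivative $\frac4T(\av h-h)$. Then $u_0\in H^{3/2}\cap W^{1,\infty}$, its $H^{3/2}$ norm is arbitrarily small, and
\[
\ell(u_0)=\frac4T\big(1-\av h\big)\ge\frac2T .
\]
By Theorem \ref{thm:time}(i), no admissible force keeps the solution Lipschitz on $[0,T]$. This is a different phenomenon from the norm inflation of the free equation in $H^{3/2}$ found in \cite{GLMY}. The data there are smooth, so they have $\ell=0$, and on the circle a control prevents any such datum from breaking.

\end{document}
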